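# Classical communication over an unknown stabilizer channel: how far must the entanglement reach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Across how many channel uses must codewords be entangled if the sender knows only a finite list containing the channel? Wu's proof that entanglement does not help a phase-covariant channel measures the input in the basis of covariance, and a list need not have a common such basis. We answer the question for every finite list of stabilizer channels, in every dimension. The capacity is the value of an explicit linear program. It can exceed the product-state rate by an unbounded amount, yet entanglement within blocks of four uses always attains it. Two uses suffice for systems of qubits, while a list of three qutrit dephasing channels needs four. The converse rests on a Brascamp–Lieb inequality for Weyl subalgebras with quantum memory. We also consider lists of lossy channels whose transmission probabilities sum to at most two. Entanglement then gives no advantage if each member is entanglement breaking, Hadamard, or phase-covariant with output entropy concave in the populations. For arbitrary phase-covariant members it gives at most one bit. The constant two is sharp.

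## 1 Introduction

Wu [1] recently proved that entangled codewords never raise the rate of classical communication over a phase-covariant channel or a qubit channel. Both proofs use a measurement of the input that is tailored to the channel. For a phase-covariant channel, it is the measurement in the basis of covariance. We ask what happens when the sender does not know this basis. Does entanglement become useful, and if so, across how many uses must it extend?

Let $\mathfrak A=(\mathcal A_s)_{s\in\Sigma}$ be a finite family of channels with a common input. One member, unknown to both parties, acts on every use. For an ensemble $\mu$ of input states, write $\chi(\mathcal A,\mu)=S(\mathcal A(\mathbb E_\mu\rho))-\mathbb E_\mu S(\mathcal A(\rho))$, and put

$$\chi_n(\mathfrak A)=\max_\mu\min_{s}\chi(\mathcal A_s^{\otimes n},\mu).\tag{1.1}$$

By the coding theorem for compound channels [2, 3], $\chi_n/n$ is the best rate of codewords that are products over blocks of $n$ uses. The capacity is

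$$\mathcal C(\mathfrak A)=\lim_{n\to\infty}\tfrac1n\chi_n(\mathfrak A).\tag{1.2}$$

For a single known channel, $\mathcal C=\chi_1$ whenever the input or the output is a qubit [4, 5]. Equality fails in general [6], already for five-qubit registers [7, 8]. For families, it is known for depolarizing channels [9], whereas correlated Pauli noise can favor Bell states [10].

The work closest to ours concerns uncertainty relations. Schwonnek [11] proved that the optimal entropic relation for two projective measurements is additive. He also recorded Gühne's observation that a singlet violates additivity for the three Pauli measurements; see also [12]. These results do not determine the many-copy limit for a general family.

In this work we determine that limit for all families of stabilizer channels (Theorem 4.2). Such a channel is described by the group $U_s$ of Weyl operators whose expectation values reach the receiver. We prove

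$$\mathcal C(\mathfrak A)=\tfrac14\chi_4(\mathfrak A)=\min_\pi\max_L\ \sum_s\pi_s\cdot\tfrac12\log\big(|U_s\cap L|\,|U_s\cap L^\perp|\big).\tag{1.3}$$

Here $\pi$ runs over probability vectors, $L$ runs over commuting groups of Weyl operators, and $L^\perp$ consists of the Weyl operators commuting with $L$. The number four cannot be lowered (Proposition 4.5). The main tool is an entropy inequality for Weyl subalgebras (Theorem 3.1).

We then use Wu's block entropy inequality to prove a sharp threshold for lossy families, with no assumption on how their bases are related (Theorem 5.2).

## 2 Entropic criteria for families of channels

All spaces are finite dimensional, and logarithms are to base two. Splitting a mixed signal into pure states cannot decrease any Holevo quantity, so we consider only pure ensembles. For a state $\rho_{AR}$, write

$$S(\mathcal A|R)=S((\mathcal A\otimes\mathrm{id})\rho_{AR})-S(\rho_R).$$

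The first criterion reads the chain rule in both directions, a device familiar from squashed entanglement [13, 14].

**Lemma 2.1.** *Let all $\mathcal A_s$ have output dimension $d$, and let $\pi$ be a probability vector. Suppose that every pure state $\psi_{ARR'}$ satisfies*

$$\sum_s\pi_s\Big[\log d-\tfrac12S(\mathcal A_s|R)-\tfrac12S(\mathcal A_s|R')\Big]\le K.$$

*Then $\sum_s\pi_s\chi(\mathcal A_s^{\otimes n},\mu)\le nK$ for all $n$ and $\mu$.*

*Proof.* For a pure input on $A_1\cdots A_n$, the chain rule and data processing give

$$S(B_1\cdots B_n)=\tfrac12\sum_t\big[S(B_t|B_{<t})+S(B_t|B_{>t})\big]\ge\tfrac12\sum_t\big[S(B_t|A_{<t})+S(B_t|A_{>t})\big].$$

Apply the hypothesis with $R=A_{<t}$ and $R'=A_{>t}$. The average output has entropy at most $n\log d$, and the claim follows. ∎

The second criterion compares a code directly with a single-use ensemble. We say that $\mathcal A$ has a *concave bound with defect $\delta$* if there are a rank-one POVM $X$ on $A$ and a concave function $\Phi$ on the states of $A$ such that

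$$S((\mathcal A\otimes\mathrm{id})\rho_{AR})\ge\Phi(\rho_A)+S(R|X)\quad\text{for all states }\rho_{AR},\tag{2.1}$$

$$\Phi(\eta)\ge S(\mathcal A(\eta))-\delta\quad\text{for all pure states }\eta.\tag{2.2}$$

Here $S(R|X)$ is the average entropy of $R$ given the outcome of $X$.

Let $\mathcal A^{[q]}$ deliver the output of $\mathcal A$ with probability $q\in(0,1]$, and an erasure symbol otherwise. Note that $\chi(\mathcal A^{[q]},\nu)=q\,\chi(\mathcal A,\nu)$.

**Proposition 2.2.** *Suppose that each $\mathcal A_s$ has a concave bound with defect $\delta_s$, and that $\sum_sq_s\le2$. For every ensemble $\mu$ on $n$ uses there is an ensemble $\nu$ on one use such that, for all $s$,*

$$\tfrac1n\chi\big((\mathcal A_s^{[q_s]})^{\otimes n},\mu\big)\le\chi(\mathcal A_s^{[q_s]},\nu)+q_s\delta_s.\tag{2.3}$$

*Proof.* Fix a codeword $\psi$ and a site $t$. Select each other site independently with probability $x$, and measure the selected sites with $X_s$. Let $\gamma_{s,t}(x)$ be the expected value of $\Phi_s$ at the resulting conditional state of $A_t$.

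We first use a chain rule in random order, as in the area theorem for erasure channels [15]. Give the sites independent uniform times in $[0,1]$. The set $\Omega$ of sites with time at most $q_s$ has the law of the set of delivered outputs. Apply (2.1) to the sites of $\Omega$ in order of time, with $R$ the outputs of the later ones. Given that $t$ has time $x\le q_s$, each other site precedes it independently with probability $x$. Hence

$$\mathbb E_\Omega S(B_\Omega)\ge\sum_t\int_0^{q_s}\gamma_{s,t}(x)\,dx.\tag{2.4}$$

Next we realize the measurements for all $s$ in one experiment. Append dummy indices with $q_s\le1$ until $\sum_sq_s=2$. No $q_s$ then exceeds the sum of the others. So there are vectors $w_s\in\mathbb R^3$ with $|w_s|=q_s$ and $\sum_sw_s=0$. For a uniformly random unit vector $\xi\in\mathbb R^3$, put

$$x_s=\tfrac12(q_s+w_s\cdot\xi).$$

By Archimedes' theorem, $x_s$ is uniform on $[0,q_s]$, and $\sum_sx_s=1$. The existence of such couplings is known as joint mixability [16].

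Given $\xi$, label each site other than $t$ independently, using label $s$ with probability $x_s$. Measure it with $X_s$, or in a fixed basis if $s$ is a dummy index. All these measurements have rank one, so $A_t$ is left in a random pure state $\eta_t$. This state takes finitely many values, and its mean is the marginal $\psi_t$.

Conditioning only on $\xi$ and on the sites labelled $s$ and their outcomes gives the state in the definition of $\gamma_{s,t}(x_s)$. By concavity,

$$\gamma_{s,t}(x_s)\ge\mathbb E[\Phi_s(\eta_t)\mid\xi].$$

Averaging over $\xi$, and using (2.2) and (2.4), yields

$$\mathbb E_\Omega S(B_\Omega)\ge q_s\sum_t\big[\mathbb E\,S(\mathcal A_s(\eta_t))-\delta_s\big].\tag{2.5}$$

Let $\nu$ be the law of $\eta_t$ when $\psi$ is drawn from $\mu$ and $t$ is uniform. For the average codeword, subadditivity and concavity give $\mathbb E_\Omega S(B_\Omega)\le nq_sS(\mathcal A_s(\mathbb E_\nu\eta))$. The erasure pattern is independent of the input. Subtracting the $\mu$-average of (2.5) therefore proves (2.3). ∎

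## 3 A Brascamp–Lieb inequality for Weyl subalgebras

Let $G$ be an abelian group of order $d$, let $A=\mathbb C^G$, and let $V=G\times\widehat G$. The Weyl operators

$$W_{(g,\zeta)}|h\rangle=\zeta(h)|g+h\rangle$$

form an orthogonal basis of the operators on $A$. They satisfy $W_uW_v=\omega(u,v)W_vW_u$ for a nondegenerate bicharacter $\omega$. A system of $m$ qubits corresponds to $G=\mathbb F_2^m$.

For a subgroup $U\subseteq V$, put $U^\perp=\{v:\omega(u,v)=1\text{ for all }u\in U\}$. Then

$$|U||U^\perp|=d^2,\qquad U^{\perp\perp}=U,\qquad(U+T)^\perp=U^\perp\cap T^\perp.$$

We call $L$ *isotropic* if $L\subseteq L^\perp$. The channel

$$\mathcal E_U(\rho)=\frac1{|U^\perp|}\sum_{v\in U^\perp}W_v\rho W_v^\dagger$$

fixes $W_u$ for $u\in U$ and annihilates the other Weyl operators. It is thus the orthogonal projection onto the algebra $\mathcal N_U=\operatorname{span}\{W_u:u\in U\}$, and $\mathcal E_U\mathcal E_T=\mathcal E_{U\cap T}$.

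For a state $\rho_{AR}$ and an isotropic subgroup $L$, define

$$f_R(U)=\log d-S(\mathcal E_U|R),\qquad\kappa_U(L)=\tfrac12\log\big(|U\cap L|\,|U\cap L^\perp|\big).$$

**Theorem 3.1.** *(i) For every state $\rho_{AR}$ and all weights $c_U\ge0$,*

$$\sum_Uc_Uf_R(U)-f_R(V)\le\max_{T\subseteq V}\beta_c(T),\qquad\beta_c(T):=\sum_Uc_U\log|U\cap T|-\log|T|,\tag{3.1}$$

*where $U$ and $T$ run over subgroups.*

*(ii) For every pure state $\psi_{ARR'}$, all subgroups $U_s$, and every probability vector $\pi$,*

$$\sum_s\pi_s\,\frac{f_R(U_s)+f_{R'}(U_s)}2\le\max_{L\text{ isotropic}}\sum_s\pi_s\kappa_{U_s}(L).\tag{3.2}$$

The constant in (3.1) is optimal. Applying $\mathcal E_T$ to half of a maximally entangled state gives $f_R(U)=\log|U\cap T|$.

Part (i) is a quantum version of the Brascamp–Lieb inequality for finite abelian groups [17]. A bosonic version with quantum memory is due to De Palma and Trevisan [18], and [19] gives a general framework. Our proof borrows the induction on critical subspaces from Bennett, Carbery, Christ and Tao [20]. It uses only the following properties of $f_R$.

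**Lemma 3.2.** *The function $f=f_R$ satisfies $f(0)=0$ and*

$$f(U)+f(T)\le f(U\cap T)+f(U+T),\tag{3.3}$$

$$0\le f(T)-f(U)\le\log(|T|/|U|)\quad\text{if }U\subseteq T.\tag{3.4}$$

*Proof.* We suppress the identity on $R$. The channel $\mathcal E_0$ replaces $A$ by the maximally mixed state, so $f(0)=0$.

For every state $\tau$ we have $S(\mathcal E_U\tau)-S(\tau)=D(\tau\|\mathcal E_U\tau)$. With $\tau=\mathcal E_{U+T}\rho$, data processing gives

$$f(U+T)-f(U)=D(\tau\|\mathcal E_U\tau)\ge D(\mathcal E_T\tau\|\mathcal E_{U\cap T}\tau)=f(T)-f(U\cap T).$$

If $U\subseteq T$, then $\mathcal E_U\rho$ is a mixture of $|U^\perp|/|T^\perp|=|T|/|U|$ unitary conjugates of $\mathcal E_T\rho$. This gives (3.4). ∎

The second lemma exchanges the two reference systems.

**Lemma 3.3.** *For a pure state $\psi_{ARR'}$,*

$$f_{R'}(U)=f_R(U^\perp)-f_R(V)+\log|U|.$$

*Proof.* Conjugation by Weyl operators preserves $\mathcal N_U$ and permutes its minimal central projections. The sum over an orbit commutes with every Weyl operator, so there is only one orbit. Hence all blocks have the same shape:

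$$\mathcal N_U=\bigoplus_{z=1}^k\mathbb M_a\otimes I_b,\qquad\mathcal N_{U^\perp}=\mathcal N_U'=\bigoplus_{z=1}^kI_a\otimes\mathbb M_b.$$

Counting dimensions gives $|U|=ka^2$ and $d=kab$.

The component of $\psi$ in block $z$ is a pure state on $\mathbb C^a\otimes\mathbb C^b\otimes R\otimes R'$. Its marginals on $\mathbb C^aR'$ and on $\mathbb C^bR$ have equal entropy. Therefore

$$S(\mathcal E_{U^\perp}\psi_{AR})-S(\mathcal E_U\psi_{AR'})=\log a-\log b=\log(|U|/d).$$

Together with $S(\psi_{AR})=S(\psi_{R'})$, this is the claim. ∎

*Proof of Theorem 3.1.* (i) We prove (3.1) for every finite abelian group $V$ and every function $f$ with the properties in Lemma 3.2. We use induction on $|V|$, the case $|V|=1$ being trivial.

Fix the total weight $\sum_Uc_U$. By compactness, some $c$ maximizes the left side of (3.1) minus the right side. Among these, choose one that maximizes $\sum_Uc_U(\log|U|)^2$. It suffices to prove (3.1) for this $c$.

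*Case 1: $\beta_c$ attains its maximum at some $T\ne0,V$.* The induction hypothesis for $T$, with the weight $c_U$ placed on $U\cap T$, gives

$$\sum_Uc_Uf(U\cap T)-f(T)\le\max_{T'\subseteq T}\beta_c(T')=\beta_c(T).\tag{3.5}$$

The function $U/T\mapsto f(U)-f(T)$ on the subgroups of $V/T$ also has the required properties. For $T'\supseteq T$, the modular law gives

$$|((U+T)\cap T')/T|=|U\cap T'|/|U\cap T|.$$

So the induction hypothesis for $V/T$, with the weight $c_U$ placed on $(U+T)/T$, reads

$$\sum_Uc_U[f(U+T)-f(T)]-[f(V)-f(T)]\le\max_{T'\supseteq T}[\beta_c(T')-\beta_c(T)]=0.\tag{3.6}$$

Adding (3.5) and (3.6) and using (3.3) proves (3.1).

*Case 2: the maximum is attained only at $0$ or $V$.* Suppose that two incomparable subgroups $U,U'$ carry positive weight. Move weight $\varepsilon$ from each of them to $U\cap U'$ and $U+U'$.

Since $|U||U'|=|U\cap U'||U+U'|$, both $\beta_c(0)$ and $\beta_c(V)$ are unchanged. For small $\varepsilon$, so is $\max\beta_c$. The left side of (3.1) does not decrease, by (3.3), while $\sum_Uc_U(\log|U|)^2$ strictly increases. This contradicts the choice of $c$.

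Thus $c$ is supported on a chain $0=T_0\subset\cdots\subset T_k=V$. The numbers $\sigma_j=\sum_{i\ge j}c_{T_i}$ are nonincreasing. Let $j_*$ be the number of indices $j\ge1$ with $\sigma_j\ge1$. By (3.4),

$$\begin{aligned}\sum_Uc_Uf(U)-f(V)&=\sum_{j=1}^k(\sigma_j-1)[f(T_j)-f(T_{j-1})]\\&\le\sum_{j=1}^{j_*}(\sigma_j-1)\log\frac{|T_j|}{|T_{j-1}|}=\beta_c(T_{j_*}).\end{aligned}$$

(ii) Apply (i) with weight $\pi_s$ on each of $U_s$ and $U_s^\perp$, and let $T$ be a maximizer. For every subgroup $U$,

$$|U^\perp\cap T|=\frac{d^2}{|U+T^\perp|}=\frac{|T|\,|U\cap T^\perp|}{|U|}.$$

With Lemma 3.3, we obtain

$$\sum_s\pi_s[f_R(U_s)+f_{R'}(U_s)]\le\sum_s\pi_s\log\big(|U_s\cap T|\,|U_s\cap T^\perp|\big).$$

For any three subgroups,

$$|U\cap T|\,|U\cap T'|\le|U\cap T\cap T'|\,|U\cap(T+T')|.\tag{3.7}$$

Take $T'=T^\perp$. The subgroup $L=T\cap T^\perp$ is isotropic and $L^\perp=T+T^\perp$, so (3.2) follows. ∎

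## 4 The capacity of all families of stabilizer channels

We call $\mathcal A$ a *stabilizer channel* if $\mathcal A^*$ sends each Weyl operator of the output either to zero or to a unimodular multiple of a Weyl operator of the input. The class contains Clifford unitaries, preparations of stabilizer states, partial traces, and the maps $\mathcal E_U$. It is closed under composition and tensor products.

If $U=U^\perp$, then $\mathcal E_U$ is complete dephasing in a stabilizer basis. More generally, $\mathcal E_U$ is phase-covariant whenever $U$ or $U^\perp$ is isotropic.

Normal forms for stabilizer channels are known [21]. We need the following one.

**Lemma 4.1.** *For every stabilizer channel $\mathcal A$ there are a subgroup $U\subseteq V$ and a channel $\mathcal R$ such that $\mathcal A=\mathcal A\circ\mathcal E_U$ and $\mathcal E_U=\mathcal R\circ\mathcal A$.*

*Proof.* A Weyl operator that is not annihilated by $\mathcal A^*$ has a unitary image, so it lies in the multiplicative domain of $\mathcal A^*$ [22]. These operators therefore span a $*$-algebra on which $\mathcal A^*$ is a unital $*$-homomorphism.

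Its image is the whole range of $\mathcal A^*$, and equals $\mathcal N_U$ for a subgroup $U$. This gives $\mathcal A=\mathcal A\circ\mathcal E_U$. A surjective $*$-homomorphism of finite-dimensional $C^*$-algebras has a unital completely positive right inverse $\theta$. Take $\mathcal R^*=\theta\circ\mathcal E_U$. ∎

By data processing, $\mathcal A^{\otimes n}$ and $\mathcal E_U^{\otimes n}$ have the same Holevo quantity on every ensemble. We call $U$ the group of $\mathcal A$.

**Theorem 4.2.** *Let $\mathfrak A=(\mathcal A_s)$ be a finite family of stabilizer channels on $\mathbb C^G$, with groups $U_s$. Put $N=2$ if $d=|G|$ has no prime factor congruent to $3$ modulo $4$, and $N=4$ otherwise.*

*(i) For every $n$ and $\mu$, there is a probability vector $\lambda$ on the isotropic subgroups such that, for all $s$,*

$$\tfrac1n\chi(\mathcal A_s^{\otimes n},\mu)\le\sum_L\lambda_L\kappa_{U_s}(L).$$

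*(ii) For every $\lambda$, there is an ensemble $\mu$ of stabilizer states on $N$ uses such that, for all $s$,*

$$\tfrac1N\chi(\mathcal A_s^{\otimes N},\mu)\ge\sum_L\lambda_L\kappa_{U_s}(L).$$

*Consequently,*

$$\mathcal C(\mathfrak A)=\frac{\chi_N(\mathfrak A)}N=\max_\lambda\min_s\sum_L\lambda_L\kappa_{U_s}(L)=\min_\pi\max_L\sum_s\pi_s\kappa_{U_s}(L).$$

Since $\chi_4\ge2\chi_2$, this gives (1.3) in every dimension.

*Proof.* We may take $\mathcal A_s=\mathcal E_{U_s}$. Lemma 2.1 and Theorem 3.1(ii) give, for every $\pi$,

$$\tfrac1n\sum_s\pi_s\chi(\mathcal A_s^{\otimes n},\mu)\le\max_L\sum_s\pi_s\kappa_{U_s}(L).$$

The minimax theorem turns this into (i).

For (ii), it suffices to treat a single $L$. Indeed, our ensembles will have maximally mixed average, so their Holevo quantities are affine under mixing.

*Step 1: we may assume that $L^\perp/L$ has squarefree exponent.* Let $e$ be this exponent, and suppose that $p^2\mid e$ for a prime $p$. Put $m=e/p$ and $L_1=L+mL^\perp$. Then $L_1$ strictly contains $L$, and it is isotropic because $e\mid m^2$. Moreover,

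$$L_1^\perp=\{v\in L^\perp:mv\in L\}.$$

For every $U$, multiplication by $m$ embeds $(U\cap L^\perp)/(U\cap L_1^\perp)$ into $(U\cap L_1)/(U\cap L)$. Hence $\kappa_U(L_1)\ge\kappa_U(L)$. Replace $L$ by $L_1$, and repeat until the exponent $e$ is squarefree.

*Step 2: a commuting group on $N=2k$ uses.* Modulo every prime, $-1$ is a sum of two squares. It is a square unless the prime is congruent to $3$ modulo $4$. By the Chinese remainder theorem, there is an integer $k\times k$ matrix $Q$ with

$$Q^{\mathsf T}Q\equiv-I\pmod e.$$

It has the form $(a)$ if $k=1$, and $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ if $k=2$. Define

$$\Lambda=\{(x,Qx+y):x\in(L^\perp)^k,\ y\in L^k\}\subseteq V^N.$$

On $L^\perp$, the bicharacter $\omega$ is trivial against $L$ and takes values in the $e$-th roots of unity. The commutation phase of two elements of $\Lambda$ is therefore

$$\prod_i\omega(x_i,x_i')\prod_{j,l}\omega(x_j,x_l')^{(Q^{\mathsf T}Q)_{jl}}=1.$$

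We also have

$$|\Lambda|=d^N,\qquad|\Lambda\cap U^N|\ge|U\cap L^\perp|^k\,|U\cap L|^k.\tag{4.1}$$

*Step 3: the ensemble.* Let $\mu$ be uniform on an orthonormal basis of joint eigenvectors of the $W_v$, $v\in\Lambda$. For one such vector $\phi$, rescale each $W_v$ by a phase so that it fixes $\phi$.

The rescaled operators form a representation of $\Lambda$. Their average over a subgroup $\Lambda'$ is a projection of rank $d^N/|\Lambda'|$. For $\Lambda'=\Lambda$, this projection is $|\phi\rangle\langle\phi|$.

The channel $\mathcal E_U^{\otimes N}$ deletes the terms outside $U^N$. Thus

$$S(\mathcal E_U^{\otimes N}(\phi))=N\log d-\log|\Lambda\cap U^N|.\tag{4.2}$$

The average output is maximally mixed, so (4.1) gives $\chi(\mathcal E_U^{\otimes N},\mu)\ge N\kappa_U(L)$. ∎

Our first application shows that the advantage over product states is unbounded.

**Corollary 4.3.** *Let $G=\mathbb F_p^m$ with $p$ prime. Let $\mathfrak A$ consist of a stabilizer channel with group $U$, preceded by an unknown Clifford unitary. Then*

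$$\mathcal C(\mathfrak A)=\tfrac12\log|U|,\qquad\chi_1(\mathfrak A)\le\log\Big(1+\frac{|U|-1}{d+1}\Big).$$

*Proof.* The groups of the family are the images $gU$ under the symplectic group, which is transitive on the nonzero vectors. For uniform $g$, put

$$\Theta(T)=\mathbb E_g\log\big(|gU\cap T|\,|gU\cap T^\perp|\big).$$

By (3.7), $\Theta$ is supermodular, so its maximizers are closed under intersection. The smallest maximizer is invariant under the symplectic group, and hence equals $0$ or $V$. Thus $\max\Theta=\log|U|$. Theorem 4.2 gives $\mathcal C\le\frac12\log|U|$, and $L=0$ attains this value.

For a pure state $\eta$, bounding the entropy from below by the collision entropy gives

$$\log d-S(\mathcal E_{gU}(\eta))\le\log\sum_{u\in gU}|\operatorname{Tr}\eta W_u|^2.$$

Average over $g$, using Jensen's inequality and $\sum_{u\ne0}|\operatorname{Tr}\eta W_u|^2=d-1$. ∎

For dephasing in an unknown stabilizer basis, this gives $\mathcal C=\frac12\log d$ and $\chi_1<1$. If the receiver gets $j$ of the $m$ qudits after an unknown Clifford unitary, then $\mathcal C=j\log p$, exactly as if the unitary were known. Product codewords achieve at most $\log(1+p^{2j-m})$ in that case.

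For Pauli measurements, only pairwise constraints survive in the limit of many uses.

**Corollary 4.4.** *Let $\mathcal A_s$ measure a nontrivial Pauli observable $P_s$ on $m$ qubits. Numbers $r_s\in[0,1]$ satisfy $r_s\le\frac1n\chi(\mathcal A_s^{\otimes n},\mu)$ for all $s$, for some $n$ and $\mu$, if and only if*

$$r_s+r_{s'}\le1\quad\text{whenever }P_s\text{ and }P_{s'}\text{ anticommute}.$$

*One can take $n=2$.*

*Proof.* Here $U_s=\{0,v_s\}$. The number $\kappa_{U_s}(L)$ equals $1$ if $v_s\in L$, equals $\frac12$ if $v_s\in L^\perp\setminus L$, and is $0$ otherwise. These values obey the stated constraints.

Conversely, the vertices of this polytope have coordinates in $\{0,\frac12,1\}$ [23]. Given a vertex $r$, let $L$ be generated by the $v_s$ with $r_s=1$. The constraints make $L$ isotropic and give $\kappa_{U_s}(L)\ge r_s$ for all $s$. Apply Theorem 4.2. ∎

Finally, four uses can be necessary.

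**Proposition 4.5.** *Let $p\equiv3\pmod4$ be prime. Let $\mathfrak A$ consist of complete dephasing on $\mathbb C^p$ in the eigenbases of the clock operator $Z$, the shift operator $X$, and $XZ$. Then $\mathcal C(\mathfrak A)=\frac12\log p$, and $\chi_n(\mathfrak A)=n\,\mathcal C(\mathfrak A)$ if and only if $4\mid n$.*

*Proof.* The three groups are distinct lines in $\mathbb F_p^2$. The choice $L=0$ gives $\frac12\log p$ to each channel. A line $L$ gives $\log p$ to at most one channel and $0$ to the others. Theorem 4.2, with uniform $\pi$, yields the capacity and the equality for $4\mid n$.

Suppose that $\chi_n=\frac n2\log p$. Then each of the three output entropies $H_s$ has mean at most $\frac n2\log p$ over an optimal ensemble. The Maassen–Uffink relation [24] gives $H_s+H_{s'}\ge n\log p$ for $s\ne s'$. Hence every codeword has all three entropies equal to $\frac n2\log p$.

On a finite abelian group, equality in this relation for the standard and Fourier bases holds only for Weyl translates of normalized indicator functions of subgroups [25]. So each codeword comes from a linear code $D\subseteq\mathbb F_p^n$ of dimension $n/2$. Its stabilizer group is $D\times D^\circ$, where $D^\circ$ is the dual code.

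By (4.2), the third entropy is $n\log p-\log|D\cap D^\circ|$. Thus $D=D^\circ$, and the standard bilinear form on $\mathbb F_p^n$ is hyperbolic. Comparing discriminants shows that $(-1)^{n/2}$ is a square modulo $p$, so $4\mid n$. ∎

## 5 A sharp threshold for phase-covariant channels

We now drop the stabilizer assumption. In its basis of covariance, a phase-covariant channel has the form [1, Lemma 4.1]

$$\mathcal A(\rho)=C\odot\rho+\sum_{i\ne j}p_{ij}\rho_{jj}|i\rangle\langle i|,$$

where $C\ge0$, the matrix $(p_{ij})$ is column stochastic, and $c_{ii}=p_{ii}$.

Its output entropy on a pure state depends only on the populations $r$. We denote it by $F(r)=S(\mathcal A(\psi_r))$, where $|\psi_r\rangle=\sum_i\sqrt{r_i}|i\rangle$. Wu's block entropy inequality [1, Theorem 3.1 and the proof of Theorem 4.2] gives

$$S((\mathcal A\otimes\mathrm{id})\rho_{AR})\ge F(r)+S(R|Z)\tag{5.1}$$

for every state $\rho_{AR}$. Here $r$ is the diagonal of $\rho_A$, and $Z$ is the measurement in the basis of covariance.

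**Lemma 5.1.** *Entanglement-breaking channels, their complements (Hadamard channels), and phase-covariant channels with concave $F$ have concave bounds with defect $0$. Every phase-covariant channel has a concave bound with defect $1$.*

*Proof.* The first two cases are the arguments of [26, 27]. An entanglement-breaking channel is a rank-one measurement $X$ followed by a preparation. Data processing gives $S(R|B)\ge S(R|X)$, so we may take $\Phi(\rho)=S(\mathcal A(\rho))$.

For a Hadamard channel with environment $E$, purify $\rho_{AR}$ by $R'$. The previous case gives

$$S(BR)=S(ER')\ge S(E)+S(R'|X)=S(E)+S(R|X).$$

So we may take $\Phi(\rho)=S(\mathcal A^c(\rho))$. If $F$ is concave, take $\Phi=F$ in (5.1).

For a general phase-covariant channel, let $D_r=\operatorname{diag}(r)$, and write

$$\mathcal A(\psi_r)=D_r^{1/2}CD_r^{1/2}+M_r,$$

where $M_r\ge0$ is diagonal and linear in $r$. The function $\widetilde S(Y)=\operatorname{Tr}Y\cdot S(Y/\operatorname{Tr}Y)$ is concave on positive matrices. Hence

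$$\Phi(r)=\widetilde S(C^{1/2}D_rC^{1/2})+\widetilde S(M_r)$$

is concave. The matrices $C^{1/2}D_rC^{1/2}$ and $D_r^{1/2}CD_r^{1/2}$ have the same spectrum. The entropy bounds for a mixture of two states therefore give $\Phi\le F\le\Phi+1$. ∎

For a qubit, $F$ is concave whenever $|c_{01}|\le|p_{00}-p_{01}|$, that is, whenever coherences decay at least as fast as populations relax. Indeed, $\det\mathcal A(\psi_r)$ is then concave in $r$, and the entropy of a qubit is a concave increasing function of its determinant.

**Theorem 5.2.** *Let $\mathfrak A=(\mathcal A_s^{[q_s]})_{s\in\Sigma}$ with $\sum_sq_s\le2$. This includes any two channels without loss.*

*(i) If each $\mathcal A_s$ is entanglement breaking, Hadamard, or phase-covariant in some basis with concave $F$, then $\mathcal C(\mathfrak A)=\chi_1(\mathfrak A)$.*

*(ii) If arbitrary phase-covariant members are also allowed, then $\mathcal C(\mathfrak A)\le\chi_1(\mathfrak A)+1$.*

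*The constant two is sharp: whenever $|\Sigma|\,q>2$, there are channels as in (i) for which $q_s=q$ gives $\mathcal C(\mathfrak A)>\chi_1(\mathfrak A)$.*

*Proof.* Parts (i) and (ii) follow from Proposition 2.2 and Lemma 5.1.

For sharpness, let $\mathcal A_s$ measure $P_s$, where the $P_s$ are pairwise anticommuting Pauli observables. Every state satisfies $\sum_s\langle P_s\rangle^2\le1$ [28], and the binary entropy satisfies $1-h(\frac{1+x}2)\le x^2$. Hence $\chi_1\le q/|\Sigma|$.

Now use the Bell ensemble on two uses, which is the case $L=0$ of Theorem 4.2. It conveys one bit through every member whenever both outputs are delivered. Thus $\mathcal C\ge q^2/2>q/|\Sigma|$. ∎

## 6 Discussions

The converse in Theorem 4.2 does not require the same member to act at every use. If the labels are random, independent of the input, announced to the receiver, and have a common marginal $\pi$, the same proof bounds the rate by $\max_L\sum_s\pi_s\kappa_{U_s}(L)$. In particular, consider the memoryless channel that draws $s$ from $\pi$, applies $\mathcal A_s^{\otimes4}$, and announces $s$. Its capacity equals its Holevo information. With a fresh label at each use, our codes need not attain the bound.

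We do not know whether the extra bit in Theorem 5.2(ii) is needed. The obstruction is that $F$ can fail to be concave, as it does for amplitude damping. Is $\mathcal C=\chi_1$ for every pair of phase-covariant channels, or for every pair of qubit channels?

The exact formula depends on the identities $\mathcal E_U\mathcal E_T=\mathcal E_{U\cap T}$, and it does not cover general Pauli channels. It would be interesting to know which other classes of families attain their capacity at a block length that is bounded independently of the dimension.
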